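\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\result}[1]{\par\medskip\noindent{\bf Result #1}:\ }
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large\bf Finding the Smallest Automaton that Separates \\
Two Binary Words is Intractable: \\
A Parameterized Complexity Approach}

\vspace*{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
The simplest nontrivial automaton learning task is to find a smallest
deterministic finite automaton that accepts one given word and rejects another.
This task is $NP$-hard over unbounded alphabets, but it has not been known
whether it can be done in polynomial time for binary words. We show that it
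cannot, unless $FPT = W[2]$. Under the same assumption, the optimum for words of
length $n$ cannot be approximated in polynomial time within any constant factor,
or even within $(\log\log n)/h(n)$ for any computable, nondecreasing, unbounded
$h$. The Exponential Time Hypothesis also excludes exact algorithms running in
time $n^{o(\log\log n)}$. These bounds already hold for words with different
letter counts, and for such words both are tight. Our results complete the
intractability map for consistent automaton inference relative to the number of
states, the alphabet size, and the number and length of the examples.
\end{quote}

\section{Introduction}

Inferring a smallest deterministic finite automaton (DFA) from labelled examples
is a classic hard learning problem. It is $NP$-hard \cite{Ang78,Gol78} and hard
to approximate \cite{PW93}, and it stays $NP$-hard when the examples are the
prefixes of one binary word \cite{DYS26}. All of these proofs use many labels.
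One might therefore hope that the problem is easy when there are few examples.

The extreme case has one positive example $u$ and one negative example $v$. The
smallest number of states, $\sep(u,v)$, has been studied since the work of
Goral\v{c}\'{\i}k and Koubek \cite{GK86}, mostly through bounds on its worst-case
value \cite{Bat26,BKSS17,Cha21,DESW11}. Less is known about computing it. The
multivariate analysis of Fernau, Heggernes, and Villanger \cite{FHV15} left the
effect of the number of examples unresolved. Bulatov et al.\ \cite{BKSS17}
observed that results on semigroup identities \cite{AVG09,Kli12} make it
$NP$-complete to decide whether $\sep(u,v) \leq 3$. This hardness requires an
unbounded alphabet, since over a fixed alphabet there are only constantly many
three-state automata. Montoya \cite[Section 3.2]{Mon26} recently singled out the
binary case. He noted that, under the Exponential Time Hypothesis, its
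$NP$-completeness would imply superpolylogarithmic worst-case lower bounds on
$\sep$. To our knowledge, no earlier result excludes a polynomial-time algorithm
for two binary words.

We exclude such an algorithm. A similar question arises in Wareham's parameterized analysis of
learning from demonstration \cite{War22}. To show that having few demonstrations
does not help, he turns each closed neighbourhood in an instance of
{\sc Dominating set} into a constraint on a policy, and then merges all
constraints into one demonstration \cite[Lemmas 6 and 8]{War22}. His policies
have no memory, so the merge is a concatenation. That does not work for
automata, which carry state from one part of a word to the next and receive a
label only at the end. Our main technical contribution is a merge that works
against every automaton with at most $T$ states and increases length by only a
factor of $2^{O(T)}$, apart from polynomial overhead. As there are
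$2^{\Theta(T\log T)}$ such binary automata, this leaves room for a hard search
problem.

Section~\ref{SectPCA} reviews the complexity-theoretic tools. We formalize the
problems in Section~\ref{SectForm}, prove intractability and inapproximability
in Section~\ref{SectHard}, and give the intractability map and matching
algorithms in Section~\ref{SectPrm}. Sections~\ref{SectDisc}
and~\ref{SectConc} discuss the scope of the results and the questions that
remain. One technical lemma is proved in the appendix.

\section{Parameterized Complexity Analysis}
\label{SectPCA}

A problem is \emph{fixed-parameter (fp-)tractable} relative to a parameter-set
$K$ if each instance $x$ can be solved in time $f(K)|x|^{O(1)}$ for a computable
function $f$. Tractability passes to supersets of $K$ and intractability passes
to subsets. An \emph{intractability map} records the status of every subset of a
chosen list of parameters \cite{War22}. Our reductions start from the following
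problem.

\medskip\noindent
{\sc Dominating set} \\
{\em Input}: A graph $G=(V,E)$ and an integer $k$ with $1 \leq k \leq |V|$. \\
{\em Question}: Is there a set of at most $k$ vertices that meets the closed
neighbourhood of every vertex?

\medskip\noindent
This problem is $W[2]$-complete relative to $k$, so it is not fp-tractable
unless $FPT=W[2]$ \cite{DF99}. The assumption $FPT \neq W[2]$ implies
$P \neq NP$. It can also rule out polynomial time for problems that are unlikely
to be $NP$-hard. An earlier example of such a use of parameterized hardness is
the VC dimension \cite{DEF93}.

For quantitative bounds we use the \emph{Exponential Time Hypothesis} (ETH)
\cite{IP01}, which says that for some $\delta>0$, 3-SAT on $N$ variables cannot
be decided in time $O(2^{\delta N})$. Our Boolean formulas use negation and
binary conjunction, with disjunction expressed by De Morgan's law. A 3-CNF
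formula has $O(N^3)$ distinct clauses and can thus be written with depth
$O(\log N)$. All logarithms have base 2.

\section{Case Study: Learning Automata from Two Examples}

\subsection{Formalizing Separation}
\label{SectForm}

All DFAs have total transition functions. We consider the following problems.

\medskip\noindent
{\sc DFA Consistency} \\
{\em Input}: Disjoint finite sets $D^+,D^-$ of words over an alphabet $\Sigma$
and a positive integer $t$. \\
{\em Question}: Does some DFA with at most $t$ states accept all of $D^+$ and
reject all of $D^-$?

\medskip\noindent
{\sc Binary Word Separation} (BinSep) \\
{\em Input}: Distinct words $u,v \in \{0,1\}^*$ and a positive integer $t$. \\
{\em Question}: Is $\sep(u,v) \leq t$, that is, does some DFA with at most $t$
states accept $u$ and reject $v$?

\medskip\noindent
Throughout, $n$ is the length of the longest example. A pair of words is
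\emph{unbalanced} if some letter occurs a different number of times in the two
words. We also need the following notions.

\begin{itemize}
\item {\em Identities}: Maps act on the right, and $[T]=\{1,\ldots,T\}$. We write
$u \equiv_T v$ if $u$ and $v$ induce the same map under every assignment of maps
$[T]\to[T]$ to the letters. Such an assignment is a transition table, so
$u \equiv_T v$ if and only if $\sep(u,v)>T$ \cite[Fact 1]{BKSS17}.

Let $L_T=\lcm(1,\ldots,T)$. It is known that $2^{T-1} \leq L_T \leq 3^T$
\cite{Han72,Nai82}. After $T$ applications of a map on $[T]$, every point lies on
a cycle. Hence
\begin{equation}\label{EqUnary}
0^T \equiv_T 0^{T+j} \quad\mbox{whenever $L_T$ divides $j$.}
\end{equation}

\item {\em Group words}: A group word over $X$ is a string of letters of $X$ and
their formal inverses. We never cancel letters. An \emph{evaluation} assigns
elements of a group to the letters, and we then use the same symbol for a word
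and its value. A word is a \emph{law} of the symmetric group $S_T$ if it equals
$1$ in every evaluation in $S_T$. We write $x^y=y^{-1}xy$ and
$[x,y]=x^{-1}y^{-1}xy$.

\item {\em Frames}: A frame is a list $(g,a,b,z_1,\ldots,z_N)$ of nonempty group
words. Relative to a frame, define
\[
x \wedge y=[x^a,y^b], \qquad \neg x=x^{-1}g .
\]
An evaluation \emph{represents} the assignment $\xi\in\{0,1\}^N$ if $g^2=1$,
$g\wedge g=g$, and $z_i=g^{\xi_i}$ for all $i$.
\end{itemize}

Frames express the simulation of conjunction by commutators that is familiar
from Barrington's theorem \cite{Bar89} and from identity checking in nonsolvable
groups \cite{HLMS07}. Given a formula $\varphi$, let $\Phi$ be the word obtained
by substituting $z_i$ for its $i$th variable and using the two operations above.
We always have $1\wedge y=x\wedge1=1$, $\neg1=g$, and $\neg g=1$. By induction,
in any group,
\begin{equation}\label{EqBool}
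g\wedge g=g \ \mbox{ and }\ z_i=g^{\xi_i} \mbox{ for all $i$}
\quad\Longrightarrow\quad \Phi=g^{\varphi(\xi)} .
\end{equation}
Since $|x\wedge y| \leq 12\max\{|x|,|y|,|a|,|b|\}$, an expression of depth $d$
increases lengths by a factor of at most $12^d$.

For example, consider the elements
\[
\gamma=(1\,4)(2\,3), \qquad \alpha=(2\,4), \qquad \beta=(1\,5)(4\,6)
\]
of $S_6$. The involutions $\gamma^\alpha=(1\,2)(3\,4)$ and
$\gamma^\beta=(2\,3)(5\,6)$ have product $(1\,3\,4\,2)(5\,6)$, whose square is
$\gamma$. Thus
\begin{equation}\label{EqSix}
\gamma^2=1 \quad\mbox{and}\quad [\gamma^\alpha,\gamma^\beta]=\gamma .
\end{equation}

\subsection{Separation is Polynomial-time Intractable}
\label{SectHard}

The reduction has three steps. We merge all constraints into one group word
(Lemma~\ref{LemMerge}), turn that word into two examples
(Lemma~\ref{LemMaps}), and store an assignment in few states over a fixed
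alphabet (Lemma~\ref{LemPack}).

The difficulty in the first step is that an arbitrary evaluation need not
represent any assignment. We will write down words that equal $1$ in the intended
evaluations, and show that for an unsatisfiable formula they always generate a
subgroup containing $g$. The following lemma, proved in the appendix, detects
this membership without listing the subgroup, which may have $T!$ elements.

\begin{lemma}\label{LemList}
Given $M\geq1$ and $T\geq2$, one can compute in time $(M2^T)^{O(1)}$ a list
$\mathcal L$ of at least two group words over $\{y_1,\ldots,y_M\}$ with the
following property. For every evaluation in $S_T$ and every
$h\in\langle y_1,\ldots,y_M\rangle$, there is a $w\in\mathcal L$ such that $hw$
has odd order.
\end{lemma}

\begin{lemma}\label{LemMerge}
Suppose we are given $T\geq2$, a formula $\varphi$ of depth $d$ on $N$
variables, and a frame $(g,a,b,z_1,\ldots,z_N)$ of total length $\ell$ over an
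alphabet $X$ of size $r\geq2$. In time $(\ell\,2^d r^T)^{O(1)}$ one can compute a
nonempty group word $W$, in which each letter occurs as often as its inverse,
such that:
\begin{enumerate}
\item[(a)] $W=g$ in every evaluation that represents a satisfying assignment of
$\varphi$; and
\item[(b)] if $\varphi$ is unsatisfiable then $W$ is a law of $S_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of all group words over $X$ of length at most $2T$,
including the empty word. Define
\begin{align*}
R_0&=\{(g\wedge g)g^{-1},\ \Phi g^{-1}\}\cup
      \{[z_i^w,\neg z_i] : i\in[N],\ w\in\mathcal B\},\\
R&=\{x^w : x\in R_0,\ w\in\mathcal B\}.
\end{align*}
Take the list from Lemma~\ref{LemList} with $M=|R|$ and substitute the words of
$R$ for $y_1,\ldots,y_M$. Call the resulting words $w_1,\ldots,w_Q$. Let $E$ be
the largest odd divisor of $L_T$, and put
\[
W=(gw_1)^E\wedge(gw_2)^E\wedge\cdots\wedge(gw_Q)^E,
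\]
bracketed as a binary tree of depth $\lceil\log Q\rceil$. (Commutator trees are a
standard way of constructing laws \cite{BM11,KT16}.) We have
$|\mathcal B|\leq(2r)^{2T+1}$, $N\leq\ell$, $|\Phi|\leq12^d\ell$, and
$E\leq3^T$, and the tree increases lengths by a factor of at most $12Q^4$. This
gives the time bound. As $W$ is a commutator, each letter occurs in it as often
as its inverse.

\smallskip\noindent{\em Proof of part (a)}:
Here $g\wedge g=g$, and $\Phi=g$ by (\ref{EqBool}). For each $i$, one of $z_i$
and $\neg z_i$ equals $1$. Hence all words in $R$ equal $1$, and so do all $w_j$.
Since $g^2=1$ and $E$ is odd, every leaf of the tree equals $g$. Thus $W=g$.

\smallskip\noindent{\em Proof of part (b)}:
Fix an evaluation in $S_T$, and let $H$ be the group generated by $X$.

We first show that for any $x\in H$, the conjugates $x^w$ with $w\in\mathcal B$
generate the normal closure of $x$ in $H$. Let
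$K_j=\langle x^w : |w|\leq j\rangle$. Babai \cite{Bab86} proved that every
strictly increasing chain of subgroups of $S_T$ has at most $2T-3$ steps. Hence
$K_j=K_{j+1}$ for some $j<2T$. Conjugation by a letter or its inverse maps $K_j$
into $K_{j+1}$, so $K_j$ is normal, as required. In particular,
$K=\langle R\rangle$ is normal in $H$.

We next show that $g\in K$. Suppose not, and choose a normal subgroup
$J\supseteq K$ of $H$ that is maximal subject to $g\notin J$. For the rest of
this paragraph we work in $H/J$. There $g\neq1$, every word of $R$ equals $1$,
and every nontrivial normal subgroup contains $g$. Let $A_i$ be the normal
closure of $z_i$ and let $C_i$ be the centralizer of $A_i$, which is also normal.
The elements $z_i^w$ with $w\in\mathcal B$ generate $A_i$ and commute with
$\neg z_i$, so $\neg z_i\in C_i$. If $z_i$ and $\neg z_i$ were both different
from $1$, then $A_i$ and $C_i$ would both contain $g$. We would then have
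$g^a\in A_i$ and $g^b\in C_i$, and so
\[
g=g\wedge g=[g^a,g^b]=1,
\]
which is false. Therefore $z_i=g^{\xi_i}$ for some $\xi\in\{0,1\}^N$. By
(\ref{EqBool}), $g=\Phi=g^{\varphi(\xi)}$. This forces $\varphi(\xi)=1$,
contradicting unsatisfiability.

Thus $g\in K$, and by Lemma~\ref{LemList} some $gw_j$ has odd order in $S_T$.
This order divides $L_T$ and hence $E$. One leaf of the tree therefore equals
$1$, and so $W=1$.
\end{proof}

The letters of a DFA need not act as permutations. We handle this by an iterated
substitution that moves the computation into a group, an idea used for fixed
semigroups by Almeida, Volkov, and Goldberg \cite{AVG09}. We need a version whose
length is only singly exponential in $T$.

\begin{lemma}\label{LemMaps}
Let $T\geq2$, and let $W$ be a nonempty group word over an alphabet $X$ of size
$r\geq2$ in which each letter occurs as often as its inverse. In time
$(|W|r^T)^{O(1)}$ one can compute ordinary words $e$ and $P$ over an alphabet $Y$
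of size $2r$ such that $|P|$ is a positive multiple of $L_T$ and:
\begin{enumerate}
\item[(a)] for every evaluation of $X$ by permutations of a finite set $\Omega$,
the letters of $Y$ can be assigned permutations of $\Omega$, each with square
$1$, so that $e$ acts as the identity and $P$ acts as $W$; and
\item[(b)] if $W$ is a law of $S_T$ then $eP\equiv_T e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=\{x',x'' : x\in X\}$, in some fixed order. Let $e_0$ be the empty word,
and put
\[
e_{j+1}=e_j\prod_{y\in Y}(ye_j)^2, \qquad e=e_T .
\]
Then $|e|=(4r+1)^T-1$. To obtain $P$ from $W$, first replace each $x$ by $x'x''$
and each $x^{-1}$ by $(x'')^{-1}(x')^{-1}$. Then, for all $y\in Y$
simultaneously, replace $y$ by $ye$ and $y^{-1}$ by $(ye)^{L_T-1}$. The
occurrences of $y$ and $y^{-1}$ can be paired off, and each pair contributes
$L_T(|e|+1)$ letters. Hence $L_T$ divides $|P|$.

\smallskip\noindent{\em Proof of part (a)}:
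Every cycle is a product of two reflections, so each permutation $x$ can be
written as $x'x''$ with $(x')^2=(x'')^2=1$. By induction every $e_j$ acts as the
identity. As $L_T$ is even, $(ye)^{L_T-1}$ acts as $y=y^{-1}$. Thus $P$ acts as
$W$.

\smallskip\noindent{\em Proof of part (b)}:
Assign arbitrary maps on $[T]$ to the letters of $Y$, and let $I_j$ be the image
of $e_j$. Each $ye_j$ maps $I_j$ into itself, and $I_{j+1}$ is the image of $I_j$
under $\prod_y(ye_j)^2$. Hence $I_{j+1}\subseteq I_j$, with equality if and only
if every $ye_j$ permutes $I_j$.

If equality holds, then each $ye_{j+1}=(ye_j)\prod_{z\in Y}(ze_j)^2$ also
permutes $I_j=I_{j+1}$, and so $I_{j+2}=I_{j+1}$. The sets therefore shrink
strictly until they become constant. They can shrink at most $T-1$ times, so
$I_{T+1}=I_T$, and every $ye$ permutes $I_T$.

On $I_T$, the word $(ye)^{L_T-1}$ acts as the inverse of $ye$. Thus $P$ acts on
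$I_T$ as a value of $W$ in the symmetric group of $I_T$. Since $|I_T|\leq T$,
this value is the identity. So $P$ fixes every point in the image of $e$.
\end{proof}

The last step uses the fact that a permutation of $O(N/\log N)$ points can hold
$N$ bits, as is common in slightly superexponential lower bounds \cite{LMS18}.

\begin{lemma}\label{LemPack}
Given $N\geq2$, one can compute in time $N^{O(1)}$ a set $\Omega$ of size at most
$48N/\log N$ and a frame $(g,a,b,z_1,\ldots,z_N)$ over four letters such that
every $\xi\in\{0,1\}^N$ is represented by an evaluation by permutations of
$\Omega$ in which $g\neq1$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the least integer with $\lambda2^{\lambda-1}\geq N$. Then
$\lambda\geq2$ and $(\lambda-1)2^{\lambda-2}<N\leq4^{\lambda-1}$, so
$2^\lambda<8N/\log N$. Let $B=\mathbb F_2^\lambda$ and $\Omega=B\times[6]$.

Permutations of $B$ act on the first coordinate of $\Omega$, and the permutations
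$\alpha,\beta$ in (\ref{EqSix}) act on the second. For $S\subseteq B$, let
$\gamma_S$ apply $\gamma$ to the second coordinate of the points in $S\times[6]$
and fix all other points. For $S,S'\subseteq B$ and a permutation $\sigma$ of
$B$,
\begin{equation}\label{EqSets}
\gamma_S\gamma_{S'}=\gamma_{S\triangle S'},\qquad
[\gamma_S^\alpha,\gamma_{S'}^\beta]=\gamma_{S\cap S'},\qquad
\sigma\gamma_S\sigma^{-1}=\gamma_{S\sigma^{-1}} .
\end{equation}

The four letters are $c,c',p,p'$. Number the points of $\Omega$. In all of our
evaluations, $c$ will be $(1\,2)$ and $c'$ will be $(1\,2\,\cdots\,|\Omega|)$.
By sorting with adjacent transpositions, we can write any given permutation of
$\Omega$ as a group word of length $O(|\Omega|^3)$ in $c$ and $c'$. We may
therefore use fixed permutations as abbreviations for words.

Fix $B_0\subseteq B$ of size $2^{\lambda-1}$, and index the $N$ variables by
distinct pairs $(i,j)\in B_0\times[\lambda]$. Let $\theta_i$ be translation by
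$i$ on $B$, and let $H_j=\{x\in B : x_j=1\}$. The frame is given by
$g=\gamma_{\{0\}}$, $a=\alpha$, $b=\beta$, and
\[
z_{i,j}=g\wedge\bigl(\theta_i\,p\,\gamma_{H_j}\,p^{-1}\,
        p'\,\gamma_{H_j}\,(p')^{-1}\,\theta_i^{-1}\bigr).
\]
By (\ref{EqSets}), $g^2=1$ and $g\wedge g=g$. Clearly $g\neq1$.

Given $\xi$, choose $f:B_0\to B$ with $f(i)_j=\xi_{i,j}$ for every variable. We
choose permutations $\pi,\pi'$ of $B$ such that $i\pi+i\pi'=f(i)$ for all
$i\in B_0$, treating one $i$ at a time. We need an $x$ that is not yet a value of
$\pi$ and such that $x+f(i)$ is not yet a value of $\pi'$. At most
$2(|B_0|-1)<|B|$ choices are excluded, so such an $x$ exists. At the end, we
extend both injections to permutations.

Evaluate $p$ as $\pi$ and $p'$ as $\pi'$. By (\ref{EqSets}), the parenthesized
word in $z_{i,j}$ equals $\gamma_S$, where $S$ consists of those $x$ for which
$(x+i)\pi+(x+i)\pi'$ has $j$th coordinate $1$. Thus $0\in S$ if and only if
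$\xi_{i,j}=1$, and $z_{i,j}=\gamma_{\{0\}\cap S}=g^{\xi_{i,j}}$.
\end{proof}

\begin{lemma}\label{LemMain}
Given $T\geq2$ and a formula $\varphi$ of depth $d$ on $N\geq2$ variables, one
can compute in time $(N2^{d+T})^{O(1)}$ an unbalanced pair of binary words $u,v$
of equal length $n\geq T$ such that:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable then $\sep(u,v)\leq384N/\log N$; and
\item[(b)] if $\varphi$ is unsatisfiable then $\sep(u,v)>T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LemMerge} to the frame of Lemma~\ref{LemPack}, and apply
Lemma~\ref{LemMaps} to the resulting word $W$. As $r=4$, this takes the stated
time and gives words $e,P$ over $Y=\{y_0,\ldots,y_7\}$. Let $\eta$ be the
morphism with $\eta(y_j)=0^j10^{8-j}$, and put
\[
u=\eta(eP)\,0^T, \qquad v=\eta(e)\,0^{T+9|P|} .
\]
These words have equal length, and $u$ has $|P|>0$ more ones than $v$.

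Suppose that $\varphi$ is satisfiable. By Lemma~\ref{LemPack} and part (a) of
Lemmas~\ref{LemMerge} and~\ref{LemMaps}, we can assign permutations of $\Omega$
to $Y$ so that $e$ acts as the identity and $P$ acts as $g\neq1$. Define a DFA
with state set $\Omega\times\mathbb Z_8$ by
\[
(\omega,j)\cdot0=(\omega,j+1), \qquad (\omega,j)\cdot1=(\omega y_j,j).
\]
The word $\eta(y_j)$ takes $(\omega,0)$ to $(\omega y_j,0)$. Start in a state
$(\omega,0)$ with $\omega g\neq\omega$. The first coordinate is $\omega g$ after
reading $u$ and $\omega$ after reading $v$, so we can accept $u$ and reject $v$.
There are $8|\Omega|\leq384N/\log N$ states.

Now suppose that $\varphi$ is unsatisfiable. Part (b) of Lemmas~\ref{LemMerge}
and~\ref{LemMaps} gives $eP\equiv_Te$. Identities are preserved by substitution,
so $\eta(eP)\equiv_T\eta(e)$. Since $L_T$ divides $|P|$, equation
(\ref{EqUnary}) yields $u\equiv_Tv$.
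\end{proof}

\begin{lemma}\label{LemDS}
Let $(G,k)$ be an instance of {\sc Dominating set} with
$\kappa=\lceil\log|V|\rceil\geq2$. In polynomial time one can compute an
unbalanced pair of binary words $u,v$ of equal length $n\geq\kappa$ such that
$\sep(u,v)\leq384k\kappa/\log\kappa$ for a yes-instance and $\sep(u,v)>\kappa$
for a no-instance.
\end{lemma}

\begin{proof}
Give the vertices distinct $\kappa$-bit names, and take $k$ blocks of $\kappa$
variables. Writing $N[x]$ for the closed neighbourhood of $x$, let
\[
\varphi=\bigwedge_{x\in V}\ \bigvee_{y\in N[x]}\ \bigvee_{i=1}^k
\ (\mbox{block $i$ is the name of $y$}).
\]
The vertices named by a satisfying assignment form a dominating set of size at
most $k$. Conversely, listing such a set, with repetitions if needed, satisfies
$\varphi$. With balanced bracketing, $\varphi$ has depth $O(\log|V|)$. Now apply
Lemma~\ref{LemMain} with $N=k\kappa$ and $T=\kappa$.
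\end{proof}

\result{A} Unless $FPT=W[2]$, BinSep has no polynomial-time algorithm, even for
unbalanced pairs of equal length.

\medskip
\begin{proof}
Suppose it has one, and let $(G,k)$ be an instance of {\sc Dominating set}. If
$\log\kappa\geq384k$, then by Lemma~\ref{LemDS} the answer is yes exactly when
$\sep(u,v)\leq\kappa$, which we can decide in polynomial time. Otherwise
$|V|\leq2^{2^{384k}}$, and exhaustive search takes time bounded by a computable
function of $k$. Hence {\sc Dominating set} is fp-tractable relative to $k$.
\end{proof}

\result{B} Under ETH, BinSep cannot be solved in time $n^{o(\log\log n)}$ or in
time $t^{o(t)}n^{O(1)}$, even for unbalanced pairs of equal length.

\medskip
\begin{proof}
Apply Lemma~\ref{LemMain} to a 3-CNF formula on $N$ variables, with
$t=T=\lceil384N/\log N\rceil$. The formula is satisfiable if and only if
$\sep(u,v)\leq t$. Both $n$ and the construction time are $2^{O(N/\log N)}$.
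Thus $\log n\log\log n=O(N)$ and $t\log t=O(N)$, while $n$ and $t$ tend to
infinity with $N$. Either algorithm would decide 3-SAT in time $2^{o(N)}$.
\end{proof}

\subsubsection{Separation is Also Polynomial-time Inapproximable}

A \emph{$\rho(n)$-approximation} is an algorithm that, for all sufficiently large
$n$, outputs a number between $\sep(u,v)$ and $\rho(n)\sep(u,v)$. It need not
produce an automaton, so the lower bounds below also apply to algorithms that do.

\result{C} Let $h$ be a computable, nondecreasing, unbounded function on the
positive integers, with positive integer values. Unless $FPT=W[2]$, there is no
polynomial-time $((\log\log n)/h(n))$-approximation for $\sep$, even on
unbalanced binary pairs of equal length. In particular, there is no
polynomial-time constant-factor approximation.

\medskip
\begin{proof}
Run such an algorithm on the pair from Lemma~\ref{LemDS}. Since
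$\kappa\leq n\leq2^{O(\kappa)}$, we have $h(n)\geq h(\kappa)$ and
$\log\log n\leq C\log\kappa$ for an absolute constant $C$. For sufficiently large
$\kappa$, the output exceeds $\kappa$ on a no-instance, and on a yes-instance it
is at most
\[
\frac{C\log\kappa}{h(\kappa)}\cdot\frac{384k\kappa}{\log\kappa}
=\frac{384Ck}{h(\kappa)}\,\kappa .
\]
The two cases are distinguished once $h(\kappa)\geq384Ck$. In all remaining
instances $|V|$ is bounded by a computable function of $k$, and we use exhaustive
search as in Result A.
\end{proof}

The same merge strengthens the known $NP$-hardness for unbounded alphabets
\cite{AVG09,BKSS17,Kli12} to hardness with an arbitrarily large gap.

\result{D} For every fixed $T\geq6$, it is $NP$-hard to distinguish
$\sep(u,v)\leq6$ from $\sep(u,v)>T$ when the alphabet is part of the input.

\medskip
\begin{proof}
Given a 3-CNF formula, use the frame whose words $g,a,b,z_1,\ldots,z_N$ are $N+3$
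distinct letters. For fixed $T$, Lemmas~\ref{LemMerge} and~\ref{LemMaps} produce
$u=eP$ and $v=e$ in polynomial time. If the formula is unsatisfiable then
$u\equiv_Tv$. If $\xi$ satisfies it, then by (\ref{EqSix}) the evaluation
$g=\gamma$, $a=\alpha$, $b=\beta$, $z_i=\gamma^{\xi_i}$ in $S_6$ represents
$\xi$. Hence there is a transition table on six states under which $u$ acts as
$\gamma$ and $v$ acts as the identity.
\end{proof}

\subsection{What Makes Automaton Inference Fixed-parameter Tractable?}
\label{SectPrm}

We now return to {\sc DFA Consistency}, with the parameters in
Table~\ref{TabPrm}.

\begin{table}[ht]
\centering
\begin{tabular}{|c||l|}
\hline
Parameter & Description \\
\hline\hline
$|\Sigma|$ & size of the alphabet \\
\hline
$m$ & number of examples \\
\hline
$n$ & length of the longest example \\
\hline
$t$ & number of states allowed \\
\hline
\end{tabular}
\caption{Parameters for {\sc DFA Consistency}.}
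\label{TabPrm}
\end{table}

\result{E} Assume $FPT\neq W[2]$. Then {\sc DFA Consistency} is fp-tractable
relative to a subset of these parameters if and only if that subset contains
$\{t,|\Sigma|\}$, $\{m,n\}$, or $\{|\Sigma|,n\}$.

\medskip
\begin{proof}
The three tractable cases are standard. For $\{t,|\Sigma|\}$, try all
$t^{t|\Sigma|}$ transition tables. For $\{m,n\}$, at most $mn$ letters occur and
a prefix tree with a sink has at most $mn+2$ states, so the same search applies.
For $\{|\Sigma|,n\}$, use $m\leq(|\Sigma|+1)^n$.

The maximal subsets containing none of these pairs are $\{t,n\}$, $\{t,m\}$, and
$\{|\Sigma|,m\}$. The problem is $NP$-hard when $t=4$ and $n=2$, by Zhang's
reduction from graph colouring \cite{Zha20} (see \cite[Section 3]{DYS26}). It is
$NP$-hard when $t=3$ and $m=2$ \cite{AVG09,BKSS17,Kli12}. Finally, an fp-algorithm
relative to $\{|\Sigma|,m\}$ would run in polynomial time when $|\Sigma|=m=2$,
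contradicting Result A.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & --- & $|\Sigma|$ & $m$ & $|\Sigma|,m$ \\
\hline\hline
--- & NPh & X & X & {\bf X}$^{A}$ \\
\hline
$t$ & X & $\surd$ & X & $\surd$ \\
\hline
$n$ & X & $\surd$ & $\surd$ & $\surd$ \\
\hline
$t,n$ & X & $\surd$ & $\surd$ & $\surd$ \\
\hline
\end{tabular}
\caption{The complete intractability map for {\sc DFA Consistency}. Each cell
refers to the union of its row and column labels (X: fp-intractable; $\surd$:
fp-tractable). Result A supplies the one cell not implied by earlier work.}
\label{TabMap}
\end{table}

The resulting map is shown in Table~\ref{TabMap}. We finish by showing that
Results B and C are tight on the inputs for which they were proved. The
algorithms use the well-known separation of unbalanced words by a modular counter
\cite{DESW11,GK86}.

\result{F} For unbalanced binary pairs, a smallest separating DFA can be found in
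time $n^{O(\log\log n)}$. Moreover, for every fixed $\varepsilon>0$ there is a
polynomial-time $(\varepsilon\log\log n)$-approximation that also outputs a DFA.

\medskip
\begin{proof}
Suppose that the counts of some letter differ by $\Delta$, where
$1\leq\Delta\leq n$. Let $j$ be the least positive integer not dividing $\Delta$.
Then $2^{j-2}\leq L_{j-1}\leq n$, so counting this letter modulo $j$ separates
the words with $j\leq\log n+2$ states. Trying all binary transition tables with
up to $s$ states takes time $s^{O(s)}n^{O(1)}$. Taking $s=j$ gives the exact
algorithm.

For the approximation, take $s=\lceil(\log n+2)/(\varepsilon\log\log n)\rceil$.
The search now takes polynomial time. If it succeeds, it finds an optimal DFA.
Otherwise $\sep(u,v)>s$, and the counter has at most
$(\varepsilon\log\log n)\sep(u,v)$ states.
\end{proof}

\section{Discussion}
\label{SectDisc}

Under ETH, optimal separation of unbalanced binary words takes time
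$n^{\Theta(\log\log n)}$. The decision problem for these pairs is then
$NP$-intermediate. It is in $NP$, it is not in $P$ by Result B, and it is not
$NP$-hard because Result F would otherwise give a quasi-polynomial algorithm for
3-SAT. These pairs are an easy case for worst-case bounds, since a counter with
logarithmically many states always separates them. Result C shows that the
approximation guarantee obtained from that counter and a short exhaustive search
is essentially the best possible in polynomial time.

The lower bounds carry over to two variants. They hold for words of different
lengths, as one can take $v=\eta(e)0^T$ in Lemma~\ref{LemMain}. They also hold
for separation by permutation automata \cite{BKSS17}. Indeed, the automata
constructed for satisfiable formulas are permutation automata, while for
unsatisfiable formulas all automata with at most $T$ states are excluded.

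For learning from demonstration, a DFA can be read as a policy with memory that
chooses one of two final actions. Memoryless policy inference is fp-tractable
relative to the numbers of features and actions \cite[Result J]{War22}. Result A
shows that this does not extend to minimizing memory. That task is intractable
with two observations, two actions, and two demonstrations in which only the last
action is prescribed.

We have not determined the exact complexity of BinSep on balanced pairs, and we
do not claim that BinSep is $NP$-hard. If every pair of length at most $n$ can be
separated with $S(n)$ states, exhaustive search takes time
$2^{O(S(n)\log S(n))}n^{O(1)}$. Chase \cite{Cha21} proved that one can take
$S(n)=O(n^{1/3}\log^7n)$, and a recent preprint of Bathie \cite{Bat26} gives
$O(n^{1/4}\log^8n)$. The resulting running times are far above the bound in
Result B.

\section{Conclusions}
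\label{SectConc}

Unless $FPT=W[2]$, the size of a smallest automaton separating two binary words
can be neither computed nor approximated within a constant factor in polynomial
time. For unbalanced pairs we obtained matching upper and lower bounds on the
approximation ratio and, under ETH, on the running time. This also settles the
last cell in the four-parameter intractability map for {\sc DFA Consistency}.

Besides the exact complexity for balanced pairs, two questions seem worth
pursuing. The first is whether the gap in Result D can be raised to
$\Omega(\log n)$. The obstacle in our proof is the factor $r^{O(T)}$ in
Lemmas~\ref{LemMerge} and~\ref{LemMaps}. The second is whether similar results
hold for nondeterministic automata, for which Lemma~\ref{LemMaps} would have to
be extended from maps to relations.

\begin{thebibliography}{99}

\bibitem{AVG09} J. Almeida, M. V. Volkov, and S. V. Goldberg. Complexity of the
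identity checking problem for finite semigroups. {\em J. Math. Sci.},
158(5):605--614, 2009.

\bibitem{Ang78} D. Angluin. On the complexity of minimum inference of regular
sets. {\em Inform. and Control}, 39(3):337--350, 1978.

\bibitem{Bab86} L. Babai. On the length of subgroup chains in the symmetric
group. {\em Comm. Algebra}, 14(9):1729--1736, 1986.

\bibitem{Bar89} D. A. Barrington. Bounded-width polynomial-size branching
programs recognize exactly those languages in $NC^1$. {\em J. Comput. System
Sci.}, 38(1):150--164, 1989.

\bibitem{Bat26} G. Bathie. Separating words with $O(n^{1/4+o(1)})$ states.
arXiv:2612.13417, 2026.

\bibitem{BM11} K. Bou-Rabee and D. B. McReynolds. Asymptotic growth and least
common multiples in groups. {\em Bull. London Math. Soc.}, 43(6):1059--1068,
2011.

\bibitem{BKSS17} A. A. Bulatov, O. Karpova, A. M. Shur, and K. Startsev. Lower
bounds on words separation: Are there short identities in transformation
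semigroups? {\em Electron. J. Combin.}, 24(3), 2017. arXiv:1609.03199.

\bibitem{Cha21} Z. Chase. Separating words and trace reconstruction. In
{\em Proc. STOC}, 2021.

\bibitem{DESW11} E. D. Demaine, S. Eisenstat, J. Shallit, and D. A. Wilson.
Remarks on separating words. In {\em Proc. DCFS}, LNCS 6808, pages 147--157,
2011.

\bibitem{DEF93} R. G. Downey, P. A. Evans, and M. R. Fellows. Parameterized
learning complexity. In {\em Proc. COLT}, 1993.

\bibitem{DF99} R. G. Downey and M. R. Fellows. {\em Parameterized Complexity}.
Springer, 1999.

\bibitem{DYS26} R. C. Dumitru, R. Yoshinaka, and A. Shinohara. Learning
deterministic finite-state machines from the prefixes of a single string is
NP-complete. arXiv:2601.12621, 2026.

\bibitem{FHV15} H. Fernau, P. Heggernes, and Y. Villanger. A multi-parameter
analysis of hard problems on deterministic finite automata. {\em J. Comput.
System Sci.}, 81(4):747--765, 2015.

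\bibitem{Gol78} E. M. Gold. Complexity of automaton identification from given
data. {\em Inform. and Control}, 37(3):302--320, 1978.

\bibitem{GK86} P. Goral\v{c}\'{\i}k and V. Koubek. On discerning words by
automata. In {\em Proc. ICALP}, LNCS 226, pages 116--122, 1986.

\bibitem{Han72} D. Hanson. On the product of the primes. {\em Canad. Math.
Bull.}, 15:33--37, 1972.

\bibitem{HLW06} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their
applications. {\em Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{HLMS07} G. Horv\'ath, J. Lawrence, L. M\'erai, and C. Szab\'o. The
complexity of the equivalence problem for nonsolvable groups. {\em Bull. London
Math. Soc.}, 39(3):433--438, 2007.

\bibitem{IP01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT.
{\em J. Comput. System Sci.}, 62(2):367--375, 2001.

\bibitem{Kli12} O. Kl\'{\i}ma. Identity checking problem for transformation
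monoids. {\em Semigroup Forum}, 84(3):487--498, 2012.

\bibitem{KT16} G. Kozma and A. Thom. Divisibility and laws in finite simple
groups. {\em Math. Ann.}, 364(1):79--95, 2016.

\bibitem{LMS18} D. Lokshtanov, D. Marx, and S. Saurabh. Slightly
superexponential parameterized problems. {\em SIAM J. Comput.}, 47(3):675--702,
2018.

\bibitem{Mon26} J. A. Montoya. The smallest programmable machine and the hardness
of analyzing it. arXiv:2610.10399, 2026.

\bibitem{Nai82} M. Nair. On Chebyshev-type inequalities for primes. {\em Amer.
Math. Monthly}, 89(2):126--129, 1982.

\bibitem{PW93} L. Pitt and M. K. Warmuth. The minimum consistent DFA problem
cannot be approximated within any polynomial. {\em J. ACM}, 40(1):95--142, 1993.

\bibitem{RV05} E. Rozenman and S. Vadhan. Derandomized squaring of graphs. In
{\em Proc. RANDOM}, 2005.

\bibitem{War22} T. Wareham. Exploring viable algorithmic options for learning
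from demonstration (LfD): A parameterized complexity approach. arXiv preprint,
May 2022.

\bibitem{Zha20} C. Zhang. Minimal consistent DFA from sample strings. {\em Acta
Inform.}, 57:657--670, 2020.

\end{thebibliography}

\appendix
\section*{Appendix A: Proofs of Results}

It remains to prove Lemma~\ref{LemList}. The proof detects odd order in a
representation of dimension only $2^T$, and approximates the average over a
subgroup in that representation by the derandomized squaring of Rozenman and
Vadhan \cite{RV05}.

We use the Margulis--Gabber--Galil graphs \cite[Section 8]{HLW06}. For every
perfect square $Q$, this is an explicit undirected $8$-regular multigraph on $Q$
vertices whose nontrivial normalized eigenvalues have absolute value at most
$5\sqrt2/8<0.9$. Taking an even power gives, for any $0<\mu\leq1/2$, a regular
multigraph on $Q$ vertices with eigenvalue bound $\mu$ whose degree is a perfect
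square of size $\mu^{-O(1)}$. We call it a \emph{$\mu$-expander}. It can be
constructed in time $(Q/\mu)^{O(1)}$.

\medskip\noindent{\bf Proof of Lemma~\ref{LemList}.}
The lists below are multisets, and their construction depends only on $M$ and
$T$. For the analysis, fix an evaluation in $S_T$ and let
$K=\langle y_1,\ldots,y_M\rangle$.

\medskip\noindent{\em Step 1: Detecting odd order.}
Let $U$ be the exterior algebra of $\mathbb R^T$. It has dimension $D=2^T$ and an
orthonormal basis $\{\mathbf e_S : S\subseteq[T]\}$. Permuting coordinates gives
an orthogonal representation $\Lambda$ of $S_T$ on $U$, which permutes the $2D$
vectors $\pm\mathbf e_S$. If $\Pi_x$ is the permutation matrix of $x$, then
\[
\tr\Lambda(x)=\det(I+\Pi_x)=\prod_{C}\bigl(1-(-1)^{|C|}\bigr),
\]
where $C$ ranges over the cycles of $x$, including fixed points. Hence
$\tr\Lambda(x)\neq0$ if and only if $x$ has odd order.

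Let $U_0$ be the subspace of vectors fixed by $K$, and let $U_1$ be its
orthogonal complement. Both are $K$-invariant, and $\dim U_0\geq1$ because
$\mathbf e_\emptyset\in U_0$. For a list $\mathcal L$, let $A_{\mathcal L}$ be
the restriction to $U_1$ of the average of $\Lambda(w)$ over $w\in\mathcal L$.
Call its operator norm the \emph{bias} of $\mathcal L$. If the bias is at most
$1/D$, then for every $h\in K$,
\[
\frac1{|\mathcal L|}\sum_{w\in\mathcal L}\tr\Lambda(hw)
\ \geq\ \dim U_0-\frac{\dim U_1}{D}\ >\ 0,
\]
so some $hw$ has odd order. It therefore suffices to construct a list with bias
at most $2^{-T}$.

\medskip\noindent{\em Step 2: The initial list.}
Let $\mathcal L_0$ consist of the $2M$ words $y_i^{\pm1}$ and $4M^2-2M$ copies of
the empty word. Its size $4M^2$ is a perfect square. At least half of its entries
are empty, so the symmetric operator $A=A_{\mathcal L_0}$ is positive
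semidefinite. For a unit vector $\zeta\in U_1$,
\begin{equation}\label{EqGap}
1-\langle\zeta A,\zeta\rangle
=\frac1{4M^2}\sum_{i=1}^M\|\zeta\Lambda(y_i)-\zeta\|^2 .
\end{equation}

Some signed basis vector $\mathbf b$ has
$\langle\zeta,\mathbf b\rangle\geq D^{-1/2}$. The sum of the $K$-orbit of
$\mathbf b$ lies in $U_0$ and is thus orthogonal to $\zeta$. Hence this orbit
contains a vector $\mathbf b'$ with $\langle\zeta,\mathbf b'\rangle<0$. The orbit
has at most $2D$ elements, so $\mathbf b'$ is reached from $\mathbf b$ by fewer
than $2D$ applications of the operators $\Lambda(y_i)^{\pm1}$. One of these steps
changes the inner product with $\zeta$ by at least $1/(2D^{3/2})$. By
orthogonality of $\Lambda$ and the Cauchy--Schwarz inequality, a step using
$y_i^{\pm1}$ changes it by at most $\|\zeta\Lambda(y_i)-\zeta\|$. It follows from
(\ref{EqGap}) that $\mathcal L_0$ has bias at most $1-1/(16M^2D^3)$.

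\medskip\noindent{\em Step 3: Squaring a list.}
Let $\mathcal L=(w_1,\ldots,w_Q)$ have bias at most $\tau$, where $Q$ is a
perfect square. Take a $\mu$-expander on $[Q]$, and let $\mathcal L'$ contain
$w_iw_j$ for each $i$ and each neighbour $j$ of $i$, counted with multiplicity.
The size of $\mathcal L'$ is again a perfect square, and the maximum word length
at most doubles.

The normalized adjacency matrix of the expander can be written as
$(1-\mu)J+\mu F$, where all entries of $J$ are $1/Q$ and $\|F\|\leq1$. Indeed,
$F$ fixes the constant vectors and has norm at most $1$ on their orthogonal
complement. Thus, on $U_1$,
\[
A_{\mathcal L'}=(1-\mu)A_{\mathcal L}^2
 +\frac{\mu}{Q}\sum_{i,j}F_{ij}\Lambda(w_i)\Lambda(w_j).
\]
For unit vectors $\zeta,\zeta'\in U_1$ we have
\[
\Bigl|\sum_{i,j}F_{ij}\,
 \langle\zeta\Lambda(w_i),\zeta'\Lambda(w_j)^{-1}\rangle\Bigr|\leq Q,
\]
because $\|F\otimes I\|\leq1$ and the block vectors $(\zeta\Lambda(w_i))_i$ and
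$(\zeta'\Lambda(w_j)^{-1})_j$ both have norm $\sqrt Q$. Hence $\mathcal L'$ has
bias at most $(1-\mu)\tau^2+\mu$.

\medskip\noindent{\em Step 4: Iteration.}
Starting from $\mathcal L_0$, first square repeatedly with $\mu=1/100$. A bias
bound $1-\delta$ with $\delta\leq3/4$ improves to
\[
1-0.99\,\delta(2-\delta)\leq1-1.2\,\delta .
\]
By Step 2, the bound is at most $1/4$ after $O(T+\log M)$ rounds. Each of these
rounds multiplies the size of the list by a constant.

Next let $\tau_j=2^{-2^j-1}$, so that $\tau_0=1/4$. For
$j=0,\ldots,\lceil\log T\rceil-1$, square with $\mu=\tau_j^2$. This improves the
bound $\tau_j$ to $2\tau_j^2=\tau_{j+1}$, so the final bias is less than
$2^{-T}$. Together, these rounds multiply the size of the list by
$\prod_j2^{O(2^j)}=2^{O(T)}$.

There are $O(T+\log M)$ rounds in all. The size of the final list, the lengths of
its words, and the time needed to write it down are therefore all
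$(M2^T)^{O(1)}$. \hfill$\blacksquare$

\end{document}
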